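# Sharp limits for estimating the branching ratio of noisy exponential Hawkes processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy Hawkes process is the unlabelled superposition of a Hawkes process and an independent Poisson process. It can be fitted by maximising a spectral (Whittle) likelihood, although for a univariate exponential kernel one of the four parameters must then be known. For this model, we determine how much better any estimator of the branching ratio $\alpha$ can do, as measured by the local asymptotic minimax variance. The kernel is fixed, while the baseline $\mu$ and the noise level $\lambda$ vary in two regimes.

In the first, $\lambda\to\infty$, $\mu=o(\lambda)$ and $\mu$ is not exponentially small in $\lambda$. If one of the other three parameters is known, the optimal variance is equivalent to an explicit multiple of $\lambda^2/\mu^2$, and the Whittle estimator attains it as its frequency band widens. If none is known, the optimal variance is equivalent to an explicit multiple of $\lambda^3/\mu^2$.

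In the second, $\lambda$ is bounded away from zero and $L=\log(1/\mu)\gg\lambda$. Whether or not one of the other parameters is known, the optimal variance is
$$\mu^{-1}\exp\Big\{(\alpha-1-\log\alpha+o(1))\,\frac{L}{\log(L/\lambda)}\Big\},$$
and it is attained by counting bursts of events. The Whittle variance remains at least of order $\lambda^2/\mu^2$.

## 1 Introduction

Hawkes processes (Hawkes, 1971) describe events that trigger further events. When these events are extracted from a physical signal, some detections are false. Bonnet, Cheysson, Martinez Herrera and Sangnier (2024) model the false detections by an independent Poisson process and estimate both components from the Bartlett spectrum. For the univariate exponential kernel, they show that the spectrum determines three of the four parameters once the fourth is given, and that the Whittle estimator is then asymptotically normal. They also show that the law of the process determines all four.

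This raises two questions. When the spectral method applies, how far is it from the best estimator? When it does not, can another method recover the missing parameter with comparable precision? We answer both for the branching ratio, in two regimes where the noise dominates. The orders of the variances are as follows.

| | Strong noise (Section 3) | Rare clusters (Section 4) |
|---|---|---|
| Whittle, one parameter known | $\lambda^2/\mu^2$ | at least $\lambda^2/\mu^2$ |
| Optimal, one parameter known | $\lambda^2/\mu^2$ | $\mu^{-1-o(1)}$ |
| Optimal, no parameter known | $\lambda^3/\mu^2$ | $\mu^{-1-o(1)}$ |

Under strong noise, the wide-band spectral estimator cannot be improved, even by a constant factor, and the parameter that the spectrum misses costs every method a factor of order $\lambda$. When clusters are rare, the spectral estimator loses a factor of at least $\mu^{-1+o(1)}$, and the missing parameter does not affect the first two terms of the logarithm of the optimal variance.

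All our minimax lower bounds follow from one inequality, which holds for every horizon (Section 2). The upper bounds use moment estimators that may be tuned to the centre of the parameter neighbourhood, as is allowed in local minimax theory. Corollaries 3.3 and 4.2 show that the rates for the full model are also testing thresholds at finite horizons.

### 1.1 Mathematical setting

Let $H$ be a stationary Hawkes process on $\mathbb R$ with baseline $\mu>0$ and kernel $h(t)=\alpha\beta e^{-\beta t}\mathbb 1_{t>0}$, where $0<\alpha<1$ and $\beta>0$. Let $P$ be an independent Poisson process of intensity $\lambda>0$. We observe $N=H+P$ on $[0,T]$, and write $\mathbb P^T_\theta$ for its law, with $\theta=(\mu,\alpha,\beta,\lambda)$. Put
$$m=\frac{\mu}{1-\alpha},\qquad m^N=m+\lambda,\qquad r=\frac{\alpha}{1-\alpha},\qquad b=\beta(1-\alpha),\qquad c=\frac{mb\,r(r+2)}2 .$$
The spectral density of $N$ is
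$$f(\nu)=m^N+\frac{2bc}{b^2+4\pi^2\nu^2}.$$

Let $\mathcal Q$ be the model with four free parameters. It has coordinates $(m^N,\log c,\log b,\alpha)$, and $f$ depends only on the first three. Let $\mathcal Q_\mu$, $\mathcal Q_\beta$ and $\mathcal Q_\lambda$ be the *reduced models*, in which the indicated parameter is known. Each has coordinates $(m^N,\log c,\log b)$.

The optimal variance for $\alpha$ in a model $\mathcal M$ is
$$V_{\mathcal M}(\theta)=\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ \inf_{\hat\alpha}\ \sup_{\theta'\in\mathcal M,\ |\theta'-\theta|\le\delta}T\,\mathbb E_{\theta'}(\hat\alpha-\alpha')^2 ,$$
where the infimum runs over all estimators. Our results are unchanged if $\limsup$ is replaced by $\liminf$.

We compare $V_{\mathcal M}$ with the sandwich variance in the central limit theorem for the Whittle estimator (Yang and Guan, 2024; Bonnet et al., 2024, Section 3.2). For a reduced model and a band $D=[-B,B]$, with no taper and frequencies in cycles per unit time, its $\alpha$ entry is
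$$W_{\mathcal M,B}=2\,\nabla\alpha^\top\Gamma^{-1}\nabla\alpha+\iint_{D^2}\omega(\nu)\omega(\nu')f_4(\nu,-\nu,\nu')\,d\nu\,d\nu' .\tag{1}$$
Here $\Gamma=\int_D\nabla f\,\nabla f^\top/f^2$, $\omega=\nabla\alpha^\top\Gamma^{-1}\nabla f/f^2$, and $f_4$ is the fourth-order cumulant spectral density of $N$.

Throughout, $(\alpha,\beta)$ is fixed, and limits are taken along sequences of pairs $(\mu,\lambda)$. Constants denoted by $C$ do not depend on $\mu$, $\lambda$ or $T$.

### 1.2 Related works

The closest work is Bonnet et al. (2024). Limit theory for Whittle estimators is developed by Yang and Guan (2024) and Tang et al. (2026). Other estimators for clustered signals in Poisson noise are proposed by Loison et al. (2025), who use marks, and by Beraha et al. (2026). Houssineau et al. (2018) study the loss of Fisher information under superposition. Recent minimax lower bounds for Hawkes processes (Davis and Kresin, 2026; Herrera-Marín, 2026; Linkerhägner et al., 2026) concern observation without added noise. Kresin et al. (2026) and Jung and Lee (2026) use third-order statistics to separate Hawkes processes from other processes with the same spectrum. We know of no earlier result giving the optimal dependence on the noise level in the present model.

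In Gaussian mixtures with strong noise, it is well known that the first differing moment governs the sample size. Multi-reference alignment has a cubic law for this reason (Perry et al., 2019; Bandeira et al., 2020; see also Abbe et al., 2018). Section 3 establishes this principle, with exact constants, for one dependent trajectory whose clusters have unbounded sizes. Section 4 shows that low-order moments cease to govern the problem when clusters are rare. The superiority of tail counts in that regime has a precedent in sparse mixture detection (Donoho and Jin, 2004; Arias-Castro and Wang, 2015).

Our main tools are the Fock space identity for Poisson processes (Last and Penrose, 2011) and the van Trees argument (Gill and Levit, 1995).

## 2 Information and cumulants

### 2.1 Clusters and cumulant densities

By Hawkes and Oakes (1974), $H$ is the union of the sets $x+X$, where the pairs $(x,X)$ form a Poisson process with intensity $\mu\,dx\,\mathsf P(dX)$. The cluster $X$ is a Galton–Watson tree with Poisson$(\alpha)$ offspring and independent Exp$(\beta)$ edge lengths. Each vertex is placed at its distance from the root. We write $\mathsf E$ for expectation under $\mathsf P$.

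Let $S$ be the number of vertices of $X$ and $\Lambda$ its total edge length. With respect to a measure that does not depend on $\theta$, the intensity of the pairs has density
$$\mu\,(\alpha\beta)^{S-1}e^{-\alpha S-\beta\Lambda}.\tag{2}$$
The size follows the Borel law:
$$\mathsf P(S=j)=\frac{e^{-\alpha j}(\alpha j)^{j-1}}{j!}\le\frac1\alpha e^{-jI(\alpha)},\qquad I(\alpha)=\alpha-1-\log\alpha .\tag{3}$$
This exponent is familiar from large deviations of Hawkes processes (Bordenave and Torrisi, 2007).

Let $A^{(k)}$ be the counting measure on ordered $k$-tuples of distinct points of a set $A$. Put $\gamma_1=m^N$. For $k\ge2$, the factorial cumulant density $\gamma_k$ is the density of $\mu\int\mathsf E[(x+X)^{(k)}]\,dx$.

We identify a symmetric, translation-invariant function on $\mathbb R^k$ with a function of the $k-1$ gaps between its ordered arguments. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2((0,\infty)^{k-1})$, and the norm is the absolute value for $k=1$. In particular, $\int_{[0,T]^k}g^2\le k!\,T\|g\|^2$. In these coordinates,
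$$\gamma_2(s)=ce^{-bs},\qquad \gamma_3(s,t)=cb\,e^{-bt}\Big(r(r+1)e^{-bs}+\frac{2r(r+3)}{3(r+2)}e^{-2bs}\Big).\tag{4}$$

To check the second formula, let $\psi(t)=rbe^{-bt}\mathbb 1_{t>0}$ and $R=\delta_0+\psi$. By Jovanović et al. (2015), the third cumulant of $H$ at $(y_1,y_2,y_3)$ is
$$m\int\prod_{i=1}^3R(y_i-x)\,dx+m\sum_{i=1}^3\iint R(y_i-x)\,\psi(x'-x)\prod_{j\ne i}R(y_j-x')\,dx\,dx' .$$
At $(0,s,s+t)$, the single integral gives the second term of $\gamma_3$, and the three double integrals add up to the first.

### 2.2 Lower and upper bounds on the variance

Dots denote derivatives along a curve of parameters.

**Proposition 2.1 (Information bound).** *Let $\tau\mapsto\theta_\tau$ be a $C^1$ curve. Suppose that, along it, $\alpha$, $1-\alpha$, $\beta$, $1/\beta$, $\lambda$ and $\lambda/\mu$ are at least $1/C_0$, and $|\dot\mu/\mu|+|\dot\alpha|+|\dot\beta|\le C_0$. There is a constant $C$, depending only on $C_0$, such that for every $T>0$, every integer $n\ge3$ and every bounded statistic $F$,*
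$$\Big|\frac{d}{d\tau}\mathbb E_{\theta_\tau}F\Big|\le J_n\sqrt{T\operatorname{Var}_{\theta_\tau}F},\tag{5}$$
*where*
$$J_n=\Big(\sum_{k=1}^3\frac{\|\dot\gamma_k\|^2}{\lambda^k}\Big)^{1/2}+\mu\Big(\sum_{k=4}^nk!\,(C/\lambda)^k\Big)^{1/2}+Cn^4\big(\mu e^{-nI(\alpha)}\big)^{1/2}.\tag{6}$$
*Consequently:*

1. *if the curve lies in $\mathcal M$, then $V_{\mathcal M}\ge\dot\alpha^2/J_n^2$ at each of its interior points;*
2. *the total variation distance satisfies $d_{\mathrm{TV}}(\mathbb P^T_{\theta_0},\mathbb P^T_{\theta_1})\le\frac12\sqrt T\int_0^1J_n\,d\tau$.*

*Proof.* See Appendix A. ∎

The first two terms of (6) describe small clusters, whose information is limited by their cumulants. The last term allows the observer to see every cluster larger than $n$. The middle series diverges as $n\to\infty$, so the truncation is needed.

For upper bounds we use the following form of the method of moments.

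**Lemma 2.2.** *Let $Y_T$ be a statistic with values in $\mathbb R^{\dim\mathcal M}$. Suppose that, uniformly for $\theta'\in\mathcal M$ near $\theta$, its mean is $\Phi(\theta')+O(1/T)$ and its covariance is $O(1/T)$. Suppose that $\Phi$ is $C^1$ with invertible Jacobian at $\theta$. Let $\mathbf a$ be the vector such that $\nabla(\mathbf a\cdot\Phi)=\nabla\alpha$ at $\theta$. Then*
$$V_{\mathcal M}(\theta)\le\limsup_{\theta'\to\theta,\ T\to\infty}T\operatorname{Var}_{\theta'}(\mathbf a\cdot Y_T).$$

*Proof.* The function $e(y)=\alpha(\Phi^{-1}(y))-\mathbf a\cdot y$ has zero gradient at $\Phi(\theta)$. Given $\eta>0$, it is therefore $\eta$-Lipschitz on a small closed ball around that point. Extend it to the whole space by projecting onto the ball, and put $\hat\alpha=\mathbf a\cdot Y_T+e(Y_T)$. For $\theta'$ near $\theta$,
$$|\hat\alpha-\alpha'|\le|\mathbf a\cdot(Y_T-\Phi(\theta'))|+\eta\,|Y_T-\Phi(\theta')| .$$
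Take $L^2$ norms, then let $T\to\infty$, $\delta\to0$ and $\eta\to0$. ∎

## 3 Strong noise

**Assumption 1.** $\lambda\to\infty$, $\mu/\lambda\to0$ and $\max\{\log(1/\mu),0\}/\lambda\to0$.

This includes a fixed Hawkes process observed under increasing noise.

### 3.1 Optimal variances

Put
$$\rho=\frac2{r(r+2)},\qquad d_1=2r+1,\qquad d_2=\frac{2(r^2+4r+6)}{3(r+2)^2},$$
and define
$$\sigma^2_{\mathcal Q_\beta}=\frac{8b(1-\alpha)^2}{c^2},\qquad \sigma^2_{\mathcal Q_\mu}=\frac{4b(1-\alpha)^2}{c^2(3+\rho)^2},\qquad \sigma^2_{\mathcal Q_\lambda}=\frac{4b(1-\alpha)^2}{c^2(2+\rho)^2},$$
$$\sigma^2_{\mathcal Q}=\frac{(1-\alpha)^4}{c^2\,\big(d_1^2/4+d_1d_2/3+d_2^2/8\big)} .$$
Each of these four quantities is $\mu^{-2}$ times a positive function of $(\alpha,\beta)$.

**Proposition 3.1 (Optimal variance under strong noise).** *Under Assumption 1,*
$$V_{\mathcal Q}\sim\sigma^2_{\mathcal Q}\,\lambda^3,\qquad\text{and}\qquad V_{\mathcal M}\sim\sigma^2_{\mathcal M}\,\lambda^2\quad\text{for each reduced model }\mathcal M .$$

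*Proof.* See Appendix B. ∎

### 3.2 Comparison with the spectral estimator

**Proposition 3.2 (Efficiency of the Whittle estimator).** *Let $\mathcal M$ be a reduced model. For every $\theta$ and every $B>0$, we have $W_{\mathcal M,B}\ge\sigma^2_{\mathcal M}\lambda^2$. Under Assumption 1, the ratio $W_{\mathcal M,B}/V_{\mathcal M}$ converges for each fixed $B$, and its limit tends to $1$ as $B\to\infty$.*

*Proof.* See Appendix C. ∎

The cubic law also gives the time needed to distinguish two processes with the same spectrum.

**Corollary 3.3.** *Under Assumption 1, fix $\alpha'\in(0,1)\setminus\{\alpha\}$. Let $\theta'$ be the parameter with branching ratio $\alpha'$ and the same spectral density as $\theta$, which exists once $\lambda/\mu$ is large. Then $d_{\mathrm{TV}}(\mathbb P_\theta^T,\mathbb P^T_{\theta'})$ tends to $0$ if $T\mu^2/\lambda^3\to0$, and to $1$ if $T\mu^2/\lambda^3\to\infty$.*

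*Proof.* See Appendix B.3. ∎

**Remark 3.4.** Bonnet et al. (2024, Section 5.1) simulate $(\mu,\alpha,\beta)=(1,\frac12,1)$. At these values,
$$\sigma^2_{\mathcal Q_\beta}=\tfrac49,\qquad\sigma^2_{\mathcal Q_\lambda}=\tfrac1{32},\qquad\sigma^2_{\mathcal Q_\mu}=\tfrac2{121},\qquad\sigma^2_{\mathcal Q}\approx0.0088 .$$
In general, $\sigma^2_{\mathcal Q_\beta}/\sigma^2_{\mathcal Q_\mu}=2(3+\rho)^2>18$. This agrees qualitatively with their finding that errors are largest when the known parameter is $\beta$. Their noise levels are too low to test the cubic law, since $\sigma^2_{\mathcal Q}\lambda^3$ overtakes $\sigma^2_{\mathcal Q_\beta}\lambda^2$ only near $\lambda=50$.

## 4 Rare clusters

**Assumption 2.** $\lambda$ is bounded away from $0$, and $L/\lambda\to\infty$, where $L=\log(1/\mu)$.

This includes $\mu\to0$ at any fixed noise level. Put
$$n_*=\frac{L}{\log(L/\lambda)} .$$
A burst of $n_*$ noise points in a window of fixed length has probability $\mu^{1+o(1)}$. Bursts that are larger by a constant factor therefore almost always involve a Hawkes cluster, and their frequency reveals $I(\alpha)$.

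**Proposition 4.1 (Optimal variance for rare clusters).** *Under Assumption 2, for $\mathcal M=\mathcal Q$ and for each reduced model,*
$$V_{\mathcal M}=\mu^{-1}\exp\big\{(I(\alpha)+o(1))\,n_*\big\}.$$
*The upper bound is attained by estimators that use only the total number of events and three counts of bursts. For each reduced model, $V_{\mathcal M}/W_{\mathcal M,B}\le\mu^{1-o(1)}$ uniformly in $B$.*

*Proof.* The first two assertions are proved in Appendix D. The last follows from $n_*=o(L)$ and the lower bound in Proposition 3.2. ∎

**Corollary 4.2.** *Under Assumption 2, fix $\alpha'\in(0,\alpha)$ and $\varepsilon>0$, and let $\theta'=(\mu,\alpha',\beta,\lambda)$. Then $d_{\mathrm{TV}}(\mathbb P^T_\theta,\mathbb P^T_{\theta'})$ tends to $0$ if $\mu T\le e^{(I(\alpha)-\varepsilon)n_*}$, and to $1$ if $\mu T\ge e^{(I(\alpha)+\varepsilon)n_*}$.*

*Proof.* See Appendix D.4. ∎

**Remark 4.3.** The noise-to-signal ratio does not determine the difficulty of the problem. The quantity $\mu V_{\mathcal Q}$ measures the number of clusters needed for a given small error. It is of order $y^3$ for $(\mu,\lambda)=(1,y)$ as $y\to\infty$. For $(\mu,\lambda)=(1/y,1)$, which has the same ratio, it is $y^{o(1)}$.

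## 5 Discussion

The room for improvement over spectral estimation depends on why the signal is weak. If the noise is intense, the Whittle estimator of $\alpha$ is asymptotically optimal, and knowing one other parameter saves a factor of order $\lambda$ in observation time. If clusters are rare, a few large bursts are far more informative than the Whittle likelihood.

Several cases remain open. We do not determine the optimal variance when $\log(1/\mu)$ is proportional to $\lambda$, which is where the two regimes meet. We also leave aside other kernels, nearly critical processes and multivariate models. Finally, the error terms in Section 4 may vanish slowly, so the practical value of burst counts at moderate $\mu$ calls for a numerical study.

## A Proof of Proposition 2.1

Let $\zeta(X)$ be the derivative of the logarithm of (2) along the curve. Then $|\zeta|\le C(S+\Lambda)$. Given the tree, $\Lambda$ is a sum of $S-1$ exponential variables, so $\mathsf E[\zeta^2\mid S]\le CS^2$.

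**Lemma A.1.** *Let $E\subset\mathbb N$ and $k\ge1$. The signed measure $\mu\int\mathsf E[\zeta\,\mathbb 1_{S\in E}\,(x+X)^{(k)}]\,dx$ has a density $g$ with*
$$\|g\|^2\le\frac{\beta^{k-1}M^2}{k!},\qquad\text{where}\quad M=C\mu\,k!\ \mathsf E\Big[S\binom Sk\mathbb 1_{S\in E}\Big].$$

*Proof.* Condition on the tree. The law of the edge lengths, weighted by $S+\Lambda$, has mass at most $CS$. It is a mixture of product laws whose factors are Exp$(\beta)$ or Gamma$(2,\beta)$. Both have densities bounded by $\beta$.

Fix one such product law and $k$ distinct marked vertices. Repeatedly delete an edge on a path joining two marked vertices that are still connected. After $k-1$ deletions, each component contains exactly one marked vertex. Condition on the lengths of all remaining edges.

For two components joined by a deleted edge, the difference of their marked positions is plus or minus the length of that edge, plus a constant. These differences follow a spanning tree on the marked vertices. They are therefore related to $(y_2-y_1,\dots,y_k-y_1)$, where the $y_i$ are the marked positions, by a linear map of determinant $\pm1$. Hence this vector has a density bounded by $\beta^{k-1}$.

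Summing over marked vertices and averaging over trees gives $|g|\le\beta^{k-1}M$ and $\int_{\mathbb R^{k-1}}|g(0,y)|\,dy\le M$. The lemma follows because $k!\,\|g\|^2=\int_{\mathbb R^{k-1}} g(0,y)^2dy$. ∎

### A.1 Proof of (5)

For a given cluster $X$, the roots $x$ such that $x+X$ meets $[0,T]$ form a set of measure at most $ST$. The pairs that meet $[0,T]$ thus have a finite intensity measure. By (2), (3) and dominated convergence, this measure is $C^1$ in $\tau$ for the total variation norm.

For a finite set $A$, let $\Delta_F(A)=\mathbb E[F(N+A)-F(N)]$. Differentiating the series that defines a finite Poisson process gives the usual perturbation formula (Last and Penrose, 2017, Chapter 19):
$$\frac d{d\tau}\mathbb EF=\dot\lambda\int_0^T\Delta_F(\{y\})\,dy+\mu\int\mathsf E\big[\zeta\,\Delta_F(x+X)\big]\,dx.\tag{7}$$

*Large clusters.* Let $Z$ be the sum of $\zeta\mathbb 1_{S>n}$ over all clusters that meet $[0,T]$. By the Mecke formula, the part of the last term of (7) with $S>n$ equals $\operatorname{Cov}(F,Z)$. By (3),
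$$\operatorname{Var}Z\le\mu T\,\mathsf E[S\zeta^2\mathbb 1_{S>n}]\le C\mu Tn^3e^{-nI(\alpha)} .$$
By the Cauchy–Schwarz inequality, this part is accounted for by the third term of (6).

*Small clusters.* Write $D_yF(N)=F(N+\{y\})-F(N)$ and $A_k(y_1,\dots,y_k)=\mathbb E[D_{y_1}\cdots D_{y_k}F(N)]$. The function $A_k$ vanishes outside $[0,T]^k$. By inclusion–exclusion,
$$\Delta_F(A)=\sum_{k\ge1}\frac1{k!}\int A_k\,dA^{(k)} .$$
The remainder of (7) is therefore
$$\sum_{k=1}^n\frac1{k!}\int_{[0,T]^k}A_k\,\dot\gamma_{k,n},\tag{8}$$
where $\dot\gamma_{k,n}$ is the density in Lemma A.1 for $E=\{1,\dots,n\}$, with $\dot\lambda$ added when $k=1$. The same construction with $E=\mathbb N$ gives $\dot\gamma_k$.

The Fock space identity (Last and Penrose, 2011) states that every square-integrable functional $\tilde F$ of the restriction of $P$ to $[0,T]$ satisfies
$$\operatorname{Var}\tilde F=\sum_{k\ge1}\frac{\lambda^k}{k!}\int_{[0,T]^k}\big(\mathbb E[D_{y_1}\cdots D_{y_k}\tilde F]\big)^2dy .$$
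Apply it to $\tilde F(P)=\mathbb E[F(P+H)\mid P]$. By independence, its expected differences are the functions $A_k$. Conditioning reduces variance, so
$$\sum_{k\ge1}\frac{\lambda^k}{k!}\int A_k^2\le\operatorname{Var}F .$$
By the Cauchy–Schwarz inequality, (8) is at most
$$\sqrt{T\operatorname{Var}F}\ \Big(\sum_{k=1}^n\frac{\|\dot\gamma_{k,n}\|^2}{\lambda^k}\Big)^{1/2}$$
in absolute value.

Choose $\eta>0$ such that $\log(1+\eta)\le I(\alpha)/2$ along the curve. Since $\binom Sk\le\eta^{-k}(1+\eta)^S$, Lemma A.1 gives $\|\dot\gamma_{k,n}\|^2\le\mu^2k!\,C^k$ for $k\ge4$.

For $k\le3$, the lemma with $E=\{j:j>n\}$ gives $\|\dot\gamma_{k,n}-\dot\gamma_k\|\le C\mu n^4e^{-nI(\alpha)}$. As $\mu\lambda^{-k/2}\le C\sqrt\mu$, these errors are absorbed by the third term of (6). The triangle inequality yields (5).

### A.2 The two consequences

Let $F$ be an estimator of $\alpha$, which we may restrict to $[0,1]$. Let $\pi$ be a smooth, compactly supported probability density in $\tau$ with $\int\pi'^2/\pi<\infty$. Integration by parts gives
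$$\int\dot\alpha\,\pi=\int\Big(\frac d{d\tau}\mathbb EF\Big)\pi+\int(\mathbb EF-\alpha)\,\pi' .$$
By (5) and the Cauchy–Schwarz inequality,
$$\Big(\int\dot\alpha\,\pi\Big)^2\le\Big(\int\mathbb E(F-\alpha)^2\,\pi\Big)\Big(T\int J_n^2\,\pi+\int\frac{\pi'^2}\pi\Big).$$
Let $T\to\infty$, and then shrink the support of $\pi$ to a point. Since $J_n$ is continuous in $\tau$, this proves Assertion 1.

For Assertion 2, take $F$ to be an indicator, so that $\operatorname{Var}F\le1/4$, and integrate (5). ∎

## B Proofs of Proposition 3.1 and Corollary 3.3

Let $K$ be the Gram matrix of $\partial_{\log c}\gamma_2$ and $\partial_{\log b}\gamma_2$. From (4),
$$K=\frac{c^2}{4b}\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad K^{-1}=\frac{4b}{c^2}\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$
In a reduced model, let $\mathbf e_{\mathcal M}$ be the gradient of $\alpha$ in $(\log c,\log b)$ at fixed $m^N$. The identities $\alpha=1-b/\beta$ and $2c/b=mr(r+2)=\mu r(r+1)(r+2)$ give
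$$\mathbf e_{\mathcal Q_\beta}=(1-\alpha)(0,-1),\qquad\mathbf e_{\mathcal Q_\mu}=\frac{1-\alpha}{3+\rho}(1,-1),\qquad\mathbf e_{\mathcal Q_\lambda}=\frac{1-\alpha}{2+\rho}(1,-1).$$
In each case, $\sigma^2_{\mathcal M}=\mathbf e_{\mathcal M}^\top K^{-1}\mathbf e_{\mathcal M}$.

In the full model, at fixed $(m^N,c,b)$,
$$\partial_\alpha\gamma_3(s,t)=\frac{cb}{(1-\alpha)^2}\,e^{-bt}\big(d_1e^{-bs}+d_2e^{-2bs}\big),\qquad\|\partial_\alpha\gamma_3\|^2=\sigma_{\mathcal Q}^{-2}.\tag{9}$$

### B.1 Lower bounds

Take $n=\lfloor\lambda/(4C)\rfloor$ in (6). Successive terms of the middle sum have ratio at most $1/2$, so the second term of (6) is $O(\mu\lambda^{-2})$. The third term is $\mu$ times a quantity exponentially small in $\lambda$, by the last condition of Assumption 1. Hence
$$J_n=\Big(\sum_{k=1}^3\frac{\|\dot\gamma_k\|^2}{\lambda^k}\Big)^{1/2}+O(\mu\lambda^{-2}).\tag{10}$$

In $\mathcal Q$, move $\alpha$ at unit speed with $(m^N,c,b)$ fixed. Then $\dot\gamma_1=\dot\gamma_2=0$, and $J_n^2\sim\sigma_{\mathcal Q}^{-2}\lambda^{-3}$ by (9).

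In a reduced model, fix $m^N$ and move $(\log c,\log b)$ with velocity $\mathbf u=c^2K^{-1}\mathbf e_{\mathcal M}$, which does not depend on $(\mu,\lambda)$. Then $\dot\gamma_1=0$ and $\|\dot\gamma_3\|=O(\mu)$. Therefore
$$\frac{\dot\alpha^2}{J_n^2}\sim\frac{(\mathbf e_{\mathcal M}\cdot\mathbf u)^2}{\mathbf u^\top K\mathbf u}\,\lambda^2=\sigma^2_{\mathcal M}\lambda^2 .$$
Near $\theta$, these curves satisfy the hypotheses of Proposition 2.1 with a fixed $C_0$. The lower bounds follow.

### B.2 Upper bounds

Let $\tilde N(dy)=N(dy)-m^N(\theta)\,dy$. Let $\varphi$ be a bounded function of $k-1$ gaps, with bounded support, which vanishes when a gap is zero. Put
$$U_k(\varphi)=\frac1{k!\,T}\int_{[0,T]^k}\varphi\ d\tilde N^{\otimes k},\qquad U_1=\frac{\tilde N([0,T])}T .$$
Under a parameter $\theta'$, write $\Delta=m^N(\theta')-m^N(\theta)$. Up to $O(1/T)$, the means of $U_1$, $U_2(\varphi)$ and $U_3(\varphi)$ are
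$$\Delta,\qquad\langle\varphi,\gamma_2+\Delta^2\rangle,\qquad\big\langle\varphi,\ \gamma_3+\Delta\{\gamma_2(s)+\gamma_2(t)+\gamma_2(s+t)\}+\Delta^3\big\rangle,$$
where the cumulants are evaluated at $\theta'$.

**Lemma B.1.** *If $k\le3$, $T\ge1$ and $\lambda'\ge\max(1,\mu')$, then*
$$T\operatorname{Var}_{\theta'}U_k(\varphi)\le\lambda'^k\|\varphi\|^2+C_\varphi\,\mu'\lambda'^{k-1}+O(|\Delta|).$$
*The constant $C_\varphi$ is locally uniform in $(\alpha',\beta')$. The last term is uniform in $T$ and locally uniform in $\theta'$, but its constant may depend on $\theta$.*

*Proof.* The first cumulant measure of $\tilde N$ is $\Delta\,dy$. For $j\ge2$, its $j$th cumulant measure is the sum of a noise part, carried by the diagonal, and a cluster part $\mu'\int\mathsf E[(x+X)^{\otimes j}]\,dx$. These parts give the set $\{y_1\in A\}$ masses $\lambda'|A|$ and $\mu'\mathsf E[S^j]\,|A|$ respectively.

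Expand the variance of the integral defining $U_k$ by the moment–cumulant formula. The result is a sum over partitions of two rows of $k$ indices, in which some block meets both rows. Split each block of size at least two into its noise and cluster parts.

Each term is at most $C_\varphi T$ times a product with one factor $\lambda'$, $\mu'$ or $|\Delta|$ per block. To see this, note that each row lies in an interval of fixed length centred at an integer. Bound all blocks but one linking block by their masses on these two intervals. Then sum the mass of the linking block over the position of the second interval, and sum over the $O(T)$ positions of the first.

Terms with a singleton block are $O(T|\Delta|)$. All others have at most $k$ blocks, so those with a cluster part total at most $C_\varphi T\mu'\lambda'^{k-1}$. Since $\varphi$ vanishes on diagonals, a noise block cannot contain two indices from the same row. The remaining terms are thus the $k!$ matchings of the two rows, each at most $\lambda'^kk!\,T\|\varphi\|^2$. Divide by $(k!)^2T$. ∎

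Fix $\ell>0$. Let $\varphi_1,\varphi_2,\varphi_3$ be the functions $c^{-1}\partial_{\log c}\gamma_2$, $c^{-1}\partial_{\log b}\gamma_2$ and $c^{-1}\partial_\alpha\gamma_3$, evaluated at $\theta$ and restricted to gaps in $(0,\ell]$. They do not depend on $(\mu,\lambda)$. Let $K_\ell$ be the Gram matrix of $c\varphi_1$ and $c\varphi_2$. It is invertible and tends to $K$ as $\ell\to\infty$.

*Reduced models.* Apply Lemma 2.2 to $Y_T=(U_1,U_2(\varphi_1),U_2(\varphi_2))$. The Jacobian is $\operatorname{diag}(1,K_\ell/c)$. The derivative $\partial\alpha/\partial m^N$ is zero in $\mathcal Q_\mu$ and $\mathcal Q_\beta$, and is $O(1/\mu)$ in $\mathcal Q_\lambda$. Thus
$$\mathbf a\cdot Y_T=O(1/\mu)\,U_1+U_2(\varphi),\qquad\varphi=c\,(K_\ell^{-1}\mathbf e_{\mathcal M})\cdot(\varphi_1,\varphi_2).$$
The function $c\varphi$ does not depend on $(\mu,\lambda)$, and $\|\varphi\|^2=\mathbf e_{\mathcal M}^\top K_\ell^{-1}\mathbf e_{\mathcal M}$. Lemma B.1 gives
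$$V_{\mathcal M}^{1/2}\le(1+o(1))\,\lambda\,(\mathbf e_{\mathcal M}^\top K_\ell^{-1}\mathbf e_{\mathcal M})^{1/2}+O(\sqrt\lambda/\mu).$$
The last term is negligible. Letting $\ell\to\infty$ proves the upper bound.

*Full model.* Append $U_3(\varphi_3)$ to $Y_T$. In the coordinates $(m^N,\log c,\log b,\alpha)$, the Jacobian is block triangular, with last row $(O(\mu),O(\mu),O(\mu),c\|\varphi_3\|^2)$. Therefore
$$\mathbf a\cdot Y_T=\frac{U_3(\varphi_3)}{c\|\varphi_3\|^2}+O(1)\,U_1+O(1/\mu)\,U_2(\varphi_1)+O(1/\mu)\,U_2(\varphi_2),$$
and
$$V_{\mathcal Q}^{1/2}\le(1+o(1))\frac{\lambda^{3/2}}{c\|\varphi_3\|}+O(\sqrt\lambda+\lambda/\mu).$$
Again the last term is negligible. By (9), $c\|\varphi_3\|\to1/\sigma_{\mathcal Q}$ as $\ell\to\infty$. ∎

### B.3 Proof of Corollary 3.3

Join $\theta$ to $\theta'$ with $(m^N,c,b)$ fixed. Along this curve, the kernel parameters stay in a compact set, the baseline is of order $\mu$, and the noise level is $\lambda+O(\mu)$. Hence (10) holds uniformly and $J_n=O(\mu\lambda^{-3/2})$. The first claim follows from Assertion 2 of Proposition 2.1.

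For the second, let $\varphi$ be the indicator of $(0,1]^2$. Under both parameters $\Delta=0$, and for $T\ge4$ the mean of $U_3(\varphi)$ is
$$\int_0^1\!\!\int_0^1\gamma_3(s,t)\Big(1-\frac{s+t}T\Big)ds\,dt .$$
By (9), the two means differ by at least a positive constant times $\mu$. Both variances are $O(\lambda^3/T)$ by Lemma B.1. Chebyshev's inequality concludes. ∎

## C Proof of Proposition 3.2

Put $\hat X(\nu)=\sum_{y\in X}e^{-2\pi i\nu y}$. The cluster representation gives
$$f_4(\nu,-\nu,\nu')=\lambda+\mu\,\mathsf E\big[|\hat X(\nu)|^2|\hat X(\nu')|^2\big].$$
The double integral in (1) therefore equals
$$\lambda\Big(\int_D\omega\Big)^2+\mu\,\mathsf E\Big[\Big(\int_D\omega\,|\hat X|^2\Big)^2\Big]\ge0 .\tag{11}$$

Consider the direction $\mathbf u=(0,K^{-1}\mathbf e_{\mathcal M})$ in the coordinates $(m^N,\log c,\log b)$. Then $\mathbf u\cdot\nabla\alpha=\sigma^2_{\mathcal M}$. Since $f\ge\lambda$, and $f-m^N$ is the Fourier transform of $s\mapsto\gamma_2(|s|)$, Plancherel's identity gives $\mathbf u^\top\Gamma\mathbf u\le2\sigma^2_{\mathcal M}/\lambda^2$. Consequently,
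$$W_{\mathcal M,B}\ge2\,\nabla\alpha^\top\Gamma^{-1}\nabla\alpha\ge\frac{2(\mathbf u\cdot\nabla\alpha)^2}{\mathbf u^\top\Gamma\mathbf u}\ge\sigma^2_{\mathcal M}\lambda^2 .$$

Now let Assumption 1 hold, so that $f/\lambda\to1$ uniformly. The quantity (11) is at most
$$2B\,(\lambda+\mu\mathsf E[S^4])\int_D\omega^2\le\frac{CB}\lambda\int_D\omega^2f^2=\frac{CB}\lambda\,\nabla\alpha^\top\Gamma^{-1}\nabla\alpha .$$
It is thus negligible for fixed $B$.

Divide the coordinate $m^N$ by the constant $c(\theta)$. Then $\nabla\alpha$ and $\nabla f/c$ do not depend on $(\mu,\lambda)$, and
$$(\lambda/c)^2\,\Gamma\longrightarrow\Gamma_B=c^{-2}\int_D\nabla f\,\nabla f^\top .$$
The matrix $\Gamma_B$ is invertible, because the three components of $\nabla f$ are linearly independent on $D$. Its first diagonal entry is $2B$. The other entries of its first row are bounded in $B$, since the corresponding derivatives of $f$ are integrable. Its remaining block tends to $2K/c^2$ as $B\to\infty$.

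Hence $\Gamma_B^{-1}\to\operatorname{diag}(0,c^2K^{-1}/2)$, and the limit of $W_{\mathcal M,B}/(\sigma^2_{\mathcal M}\lambda^2)$ tends to $1$ as $B\to\infty$. Proposition 3.1 completes the proof. ∎

## D Proofs of Proposition 4.1 and Corollary 4.2

Assumption 2 implies, for all fixed $\kappa,C>0$,
$$\lambda=o(n_*),\qquad\log L=o(n_*),\qquad n_*=o(L),\qquad\kappa n_*\log(Cn_*/\lambda)=(\kappa+o(1))L .\tag{12}$$

### D.1 Lower bound

Move $\alpha$ alone, at unit speed. This curve lies in all four models. Take $n=\lfloor\kappa n_*\rfloor$ with $0<\kappa<1$.

The first term of (6) is $O(\mu)$. By (12), the sum in the second term is at most $n(Cn/\lambda)^n=\mu^{-\kappa+o(1)}$, so that term is at most $\mu^{1-\kappa/2+o(1)}$. The third term is $\mu^{1/2+o(1)}$ and dominates the others. Therefore
$$J_n^2\le\mu\exp\{-\kappa I(\alpha)n_*+o(n_*)\},\tag{13}$$
uniformly for $\alpha$ in compact subsets of $(0,1)$. Apply Proposition 2.1 and let $\kappa\uparrow1$.

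### D.2 Bursts in a fixed window

For $w>0$ and $j\ge1$, put
$$g_j=\int\mathsf P\big(x+X\text{ has exactly }j\text{ points in }(0,w]\big)\,dx,\qquad G(z)=\sum_{j\ge1}g_j(z^j-1).$$
The count $H((0,w])$ has generating function $e^{\mu G(z)}$. The next proof uses the classical reduction of this generating function to a differential equation (see Oakes, 1975).

**Lemma D.1.** *There is a smooth function $I_w(\alpha,\beta)$ such that:*

1. *$G(z)<\infty$ for $1\le z<e^{I_w}$, and $\sum_{j\ge k}g_j\ge e^{-kI_w-o(k)}$ as $k\to\infty$;*
2. *$\partial_\beta I_w<0$, and $I_w$ decreases to $I(\alpha)$ as $w\to\infty$.*

*Proof.* Let $\chi_z(v)=\alpha(ze^v-1)-v$. The function $\chi_1$ has two simple zeros, $0$ and $v_*>0$, and is negative between them. The minimum of $\chi_z$ is $\log z-I(\alpha)$. For $z=e^{I(\alpha)}$, it is attained at the double zero $1-\alpha$. This zero lies in $(0,v_*)$ because $\chi_1<\chi_z$.

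It follows that, on $(e^{I(\alpha)},\infty)$, the map $z\mapsto\int_0^{v_*}dv/\chi_z(v)$ has negative derivative and decreases from $\infty$ to $0$. Define $z_w$ by
$$\int_0^{v_*}\frac{dv}{\chi_{z_w}(v)}=\beta w,$$
and put $I_w=\log z_w$. Smoothness and Assertion 2 follow from this monotonicity and the implicit function theorem.

Fix $z\in(e^{I(\alpha)},z_w)$, and let $u(x)$ be the expectation of $z$ raised to the number of points of $x+X$ in $(0,w]$. Iterating over generations shows that $u$ is the minimal solution, among functions at least $1$, of
$$u(x)=z^{\mathbb 1_{(0,w]}(x)}e^{v(x)},\qquad v(x)=\alpha\beta\int_x^\infty e^{-\beta(y-x)}(u(y)-1)\,dy .$$
We have $v=0$ on $[w,\infty)$. For locally bounded solutions, these equations amount to
$$-v'=\beta\chi_z(v)\ \text{ on }(0,w),\qquad -v'=\beta\chi_1(v)\ \text{ on }(-\infty,0).$$

Solve this system backwards from $v(w)=0$. At $x=0$, the solution reaches the value $v_0(z)\in(0,v_*)$ given by $\int_0^{v_0(z)}dv/\chi_z=\beta w$. It then tends monotonically to $0$ as $x\to-\infty$. This bounded solution dominates the minimal one, so the two coincide by uniqueness for the differential equation. A change of variables gives
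$$G(z)=\int(u(x)-1)\,dx=\frac1\beta\int_0^{v_0(z)}\Big(\frac{ze^v-1}{\chi_z(v)}-\frac{e^v-1}{\chi_1(v)}\Big)dv .$$

The function $v_0$ extends smoothly through $z_w$, with $v_0(z_w)=v_*$ and $v_0'(z_w)>0$. Hence, as $z\uparrow z_w$,
$$G'(z)\sim\frac A{z_w-z},\qquad A=\frac{e^{v_*}-1}{\beta\chi_1'(v_*)}>0 .$$

The Hardy–Littlewood Tauberian theorem (Feller, 1971, Section XIII.5) states that, if $a_j\ge0$ and $\sum a_jy^j\sim A/(1-y)$ as $y\uparrow1$, then $\sum_{j\le k}a_j\sim Ak$. It applies to $a_j=jg_jz_w^j$. For each $\eta>0$ we obtain $\sum_{k<j\le(1+\eta)k}a_j\sim A\eta k$. Thus $\sum_{j\ge k}g_j$ is eventually at least a positive constant times $z_w^{-(1+\eta)k}$. This proves Assertion 1. ∎

Fix $w>0$ and $\kappa>1$, and let $k=\lceil\kappa n_*\rceil$, where $n_*$ is computed at $\theta$. Call a window of length $w$ a *burst* if it contains at least $k$ points of $N$. Let $p(\theta')$ be the probability of a burst. Let $Y^{\kappa,w}$ be the proportion of bursts among the first $\lfloor T/w\rfloor$ consecutive windows, so that $\mathbb E_{\theta'}Y^{\kappa,w}=p(\theta')$.

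**Lemma D.2.** *Let Assumption 2 hold. If $(\alpha',\beta')$ is fixed, $\log(\mu'/\mu)=O(n_*)$ and $\lambda'=O(\lambda)$, then*
$$\log p(\theta')=\log\mu'-\kappa n_*I_w(\alpha',\beta')+o(n_*).\tag{14}$$
*Moreover, for $T\ge w$ and $\theta'$ in a sufficiently small neighbourhood of $\theta$,*
$$T\operatorname{Var}_{\theta'}Y^{\kappa,w}\le CL\,p(\theta).\tag{15}$$

*Proof.* One cluster can produce a burst by itself, so $p(\theta')\ge1-\exp(-\mu'\sum_{j\ge k}g_j)$. With Lemma D.1, this gives the lower bound in (14).

For the upper bound, distinguish whether $H$ has a point in the window. For $1<z<e^{I_w}$, Chernoff bounds give
$$p(\theta')\le\Big(\frac{e\lambda'w}k\Big)^k+z^{-k}e^{\lambda'w(z-1)}\Big(e^{\mu'G(z)}-e^{-\mu'\sum_jg_j}\Big).$$
By (12), the first term is at most $\mu^{\kappa+o(1)}$, which is negligible because $\kappa>1$. The second is $\mu'z^{-k}e^{o(n_*)}$. Let $z\uparrow e^{I_w}$.

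For (15), regard noise points as clusters of size one, and put $q=\lfloor T/w\rfloor$. The Poincaré inequality (Last and Penrose, 2017, Chapter 18) bounds the variance of a Poisson functional by the integral, against the intensity, of the expected squared change caused by adding one point. Here the added point is a cluster.

Adding a cluster increases $qY^{\kappa,w}$ by at most $S$. The increase is also at most the number of windows that the cluster meets and that are bursts after its addition. Multiply these two bounds and apply the Mecke formula:
$$\operatorname{Var}(qY^{\kappa,w})\le q\,\mathbb E[Z\,\mathbb 1_{\{(0,w]\text{ is a burst}\}}],$$
where $Z$ is the total size of the clusters that meet $(0,w]$. For $t=I(\alpha)/2$ and $\theta'$ near $\theta$,
$$\log\mathbb Ee^{tZ}\le\lambda'w(e^t-1)+\mu'w\,\mathsf E[Se^{tS}]\le C\lambda .$$
Jensen's inequality gives
$$\mathbb E[Z\mid\text{burst}]\le t^{-1}\log\big(\mathbb Ee^{tZ}/p(\theta')\big)\le C\big(\lambda+\log(1/p(\theta'))\big).$$
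Now (15) follows from (14) and the continuity of $p$. ∎

### D.3 Upper bound

It suffices to treat $\mathcal Q$, since $V_{\mathcal M}\le V_{\mathcal Q}$ for each reduced model. To apply Lemma 2.2 we need the gradient of $p$. We obtain it from (14) and the following fact: if differentiable convex functions on an open ball converge pointwise to a differentiable function, then their gradients converge (Rockafellar, 1970, Theorem 25.7).

*Gradient of the burst probability.* Use the coordinates
$$\xi_1=\log\frac{\lambda'}\lambda,\qquad\xi_2=\frac1{n_*}\log\frac{\mu'\alpha\beta}{\mu\alpha'\beta'},\qquad\xi_3=\log(\alpha'\beta'e^{-\alpha'}),\qquad\xi_4=\beta' .$$
Since $\alpha<1$, they are valid on a fixed ball around the point $\xi^0$ that represents $\theta$. This point does not depend on $(\mu,\lambda)$.

In these coordinates, the noise intensity is $\lambda e^{\xi_1}$, and the density (2) is a constant times $\exp(n_*\xi_2+S\xi_3-\Lambda\xi_4)$. Let $\mathfrak m=\lambda'w+\mu'\sum_jg_j$ be the expected number of noise points and clusters that meet the window. By the series defining a finite Poisson process, $pe^{\mathfrak m}$ is a positive mixture of exponentials of linear forms in $\xi$. Hence
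$$\xi\longmapsto n_*^{-1}(\log p+\mathfrak m+L)$$
is convex.

By (12) and (14), this function converges pointwise to $\xi_2-\kappa I_w$. Also, $\nabla\mathfrak m(\xi^0)=O(\lambda+n_*\mu)=o(n_*)$. Therefore
$$\frac{\nabla p}{n_*p}(\xi^0)\longrightarrow(0,\,1,\,-\kappa\nabla I_w),\tag{16}$$
where $\nabla I_w$ is taken in $(\xi_3,\xi_4)$.

*Choice of two window lengths.* The same limit shows that $-I_w$ is convex in $(\xi_3,\xi_4)$. By Lemma D.1 and the fact above, $\nabla I_{w'}\to\nabla I$ as $w'\to\infty$. In the coordinates $(\alpha,\beta)$, we have $\nabla I=(1-1/\alpha,0)\ne0$, whereas $\partial_\beta I_w\ne0$. For any given $w$, we can thus fix $w'>w$ such that $\nabla I_w$ and $\nabla I_{w'}$ are linearly independent.

*The estimator.* Fix $1<\kappa<\kappa'$ and apply Lemma 2.2 to
$$Y_T=\big(N([0,T])/T,\ Y^{\kappa,w},\ Y^{\kappa',w},\ Y^{\kappa,w'}\big).$$
Write its mean as $(m^N,p_1,p_2,p_3)$. Divide the rows of the Jacobian at $\xi^0$ by $\lambda$, $n_*p_1$, $n_*p_2$ and $n_*p_3$ respectively. By (16) and $n_*\mu\to0$, they converge to
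$$(1,0,0,0),\qquad(0,1,-\kappa\nabla I_w),\qquad(0,1,-\kappa'\nabla I_w),\qquad(0,1,-\kappa\nabla I_{w'}).$$
These four vectors are linearly independent, and $\nabla\alpha(\xi^0)$ is fixed. So the Jacobian is eventually invertible, and
$$\mathbf a=\Big(O\big(\tfrac1\lambda\big),\ O\big(\tfrac1{n_*p_1}\big),\ O\big(\tfrac1{n_*p_2}\big),\ O\big(\tfrac1{n_*p_3}\big)\Big).$$

We have $\operatorname{Var}N([0,T])\le C\lambda T$ and $I_{w'}\le I_w$. Lemma 2.2, together with (12), (14) and (15), then gives
$$V_{\mathcal Q}\le C\Big(\frac1\lambda+\sum_{i=1}^3\frac L{n_*^2\,p_i}\Big)\le\mu^{-1}\exp\{\kappa'I_w\,n_*+o(n_*)\}.$$
Let $\kappa'\downarrow1$ and $w\to\infty$. This completes the proof of Proposition 4.1. ∎

### D.4 Proof of Corollary 4.2

Move the branching ratio from $\alpha'$ to $\alpha$, keeping the other parameters fixed. As $I$ is decreasing on $(0,1)$, the bound (13) holds along the whole curve with exponent $I(\alpha)$. Choose $\kappa<1$ such that $\kappa I(\alpha)>I(\alpha)-\varepsilon$. Assertion 2 of Proposition 2.1 gives the first claim.

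For the second, choose $w$ large and $\kappa>1$ close to $1$, so that
$$I_w(\alpha,\beta)<I(\alpha')\qquad\text{and}\qquad\kappa I_w(\alpha,\beta)<I(\alpha)+\varepsilon .$$
Under $\theta$, the ratio $Y^{\kappa,w}/p(\theta)$ has mean $1$ and variance at most $CL/(Tp(\theta))$, which tends to $0$ by (12) and (14). Under $\theta'$, its mean tends to $0$ by (14), because $I_w(\alpha',\beta)\ge I(\alpha')$. The test that compares this ratio with $1/2$ therefore has vanishing error probabilities. ∎
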